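# A One-Inequality Proof of Deterministic Optimality for Recursively-Constrained POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recursively-Constrained Partially Observable Markov Decision Process (RC-POMDP) requires the expected total cost to stay within a budget conditional on every history that a policy can reach. Ho et al. introduced this model and showed that a deterministic optimal policy exists whenever an admissible policy does. Their proof starts from an optimal stochastic policy and removes its randomness one history at a time. We give a direct proof. A single inequality, the easy half of Bellman's equation, shows that the greedy policy is both admissible and optimal. The proof does not presuppose that an optimum exists, and it uses no policy modification, compactness, fixed point theorem, or auxiliary decision process. It covers vector costs and gives one policy that is optimal from all feasible histories. Bellman's principle of optimality and the convergence of Bellman backups follow in a few further lines.

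## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) describe an agent that acts on noisy information about its state. A Constrained POMDP (C-POMDP) also gives the agent a budget for its expected total cost. This budget is checked only at the start, so an optimal policy may need to randomize between overspending and underspending [Kim et al., 2011].

**Example 1 (Delivery Drone).** A drone has discount factor $1/2$ and budget $1/2$. It can stay, which ends the task, or fly, which earns reward $1$. After flying, it observes a storm with probability $1/2$. In a storm, its next action costs $4$, whichever action it takes. The task then ends. All other rewards and costs are zero.

Flying has expected discounted cost $1$, so the best C-POMDP policy flies with probability $1/2$. The RC-POMDP of Ho et al. [2024] checks the budget again at every reachable history. Given a storm, the discounted cost is $2$, and making the storm less likely to be reached does not change this. Flying is therefore ruled out altogether.

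The main theorem of Ho et al. states that randomization is never needed in an RC-POMDP. Our proof rests on the observation that admissibility does not have to be enforced when choosing actions. Assign the value $-\infty$ to each history from which the constraints cannot be met, and act greedily. The inequality that makes the greedy policy optimal also keeps it away from those histories, and avoiding them is enough for admissibility.

This paper contributes (i) a short, self-contained proof of Theorem 1 of Ho et al., including the existence of an optimum, and (ii) short derivations of their Theorems 2 and 3 on the Bellman operator. We keep their theorem numbers. Their search algorithm is not treated here.

**Related Work.** The only earlier proof for RC-POMDPs that we know of is that of Ho et al. [2024]. It writes an optimal policy as a mixture at one history, shows by cases that every component is admissible, keeps the best component, and repeats at all histories. It does not argue that the initial optimum exists, or that admissibility and value survive infinitely many replacements. Compactness and continuity arguments can supply these two steps. Our proof needs neither the steps nor the replacements.

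The closest other results concern constraints that hold along every path. Chatterjee et al. [2017] treat POMDPs with a worst-case payoff threshold. They define allowed actions through a separate worst-case value function and then optimize over those actions. Castellano et al. [2022] and Sootla et al. [2022] add the remaining budget to the state. The latter penalize overspending infinitely and analyze this through a sequence of finite penalties. McMahan and Zhu [2024] obtain deterministic optimal policies for anytime constraints by derandomization and an augmented MDP, with value $-\infty$ marking infeasibility. These methods suggest a second route to the theorem: convert the recursive constraints to pathwise ones, build an augmented belief MDP, and invoke an existence theorem for it. Our proof requires no such construction or existence theorem.

More recently, Brahmanage and Kumar [2026] derive cost guarantees from invariant sets of state-budget pairs. Gan and Mandal [2026] bound the future cost at every history by a threshold fixed by the current state. That is a different model, which they analyze with sets of achievable values.

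The individual devices used here are not new. Iterating a Bellman inequality along a greedy policy is classical [Blackwell, 1965; Strauch, 1966; Ross, 1983], as is the invariance of the set from which a constraint can be met forever [Bertsekas, 1972]. Our contribution is to obtain both from one inequality, applied directly to the recursive constraints.

## 2 Constrained POMDPs

**Definition 1 (C-POMDP).** A C-POMDP consists of finite nonempty sets $S,A,O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $Z(s',a,o)$, rewards $R:S\times A\to\mathbb R$, costs $C:S\times A\to\mathbb R^n_{\ge0}$, a discount factor $\gamma\in[0,1)$, an initial belief $b_0\in\Delta(S)$, and a budget $\hat c\in\mathbb R^n_{\ge0}$.

Vector inequalities are componentwise, and $\gamma^0=1$.

The empty history $h_0$ has length $0$ and belief $b_0$. Given a history $h$ with length $|h|$ and belief $b_h$, let

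$$p(o\mid h,a)=\sum_{s,s'}b_h(s)\,T(s,a,s')\,Z(s',a,o).$$

If $p(o\mid h,a)>0$, then $hao$ is a history of length $|h|+1$, called a *child* of $(h,a)$, and its belief is given by Bayes' rule. We write $\mathbb E_o[f(hao)]$ for the $p$-weighted average of $f$ over these children. We write $R(h,a)$ and $C(h,a)$ for the averages of $R(s,a)$ and $C(s,a)$ under $b_h$.

A *policy* $\pi$ assigns an action distribution $\pi(\cdot\mid h)$ to every history. It is *deterministic* if each of these is a point mass. Started at $h$, it generates random histories and actions $H_0=h,a_0,H_1,a_1,\dots$, with expectation $\mathbb E^\pi_h$. It *reaches* $g$ from $h$ if $H_m=g$ has positive probability for some $m\ge0$. Its reward and cost values are

$$V_R^\pi(h)=\sum_{i\ge0}\gamma^i\,\mathbb E^\pi_h[R(H_i,a_i)],\qquad V_C^\pi(h)=\sum_{i\ge0}\gamma^i\,\mathbb E^\pi_h[C(H_i,a_i)].$$

Thus $|V_R^\pi|\le M:=\max_{s,a}|R(s,a)|/(1-\gamma)$. Splitting off the first term gives

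$$V_R^\pi(h)=\sum_a\pi(a\mid h)\Big(R(h,a)+\gamma\,\mathbb E_o\big[V_R^\pi(hao)\big]\Big),\tag{1}$$

and likewise for costs. The C-POMDP problem is to maximize $V_R^\pi(h_0)$ subject to $V_C^\pi(h_0)\le\hat c$.

## 3 Recursively-Constrained POMDPs

An RC-POMDP uses the same data and imposes more constraints. The cost accumulated along a history is

$$W(h_0)=0,\qquad W(hao)=W(h)+\gamma^{|h|}C(h,a).\tag{2}$$

**Definition 2 (Admissibility).** A policy $\pi$ is *admissible from* $h$ if

$$W(g)+\gamma^{|g|}V_C^\pi(g)\le\hat c\tag{3}$$

for every $g$ that $\pi$ reaches from $h$. Let $\Phi(h)$ be the set of these policies, and call $h$ *feasible* if $\Phi(h)\ne\emptyset$. A policy is *admissible* if it belongs to $\Phi(h_0)$.

This is the notion of Ho et al. with admissibility horizon $k=\infty$, which is the setting of their theorems. For finite $k$, they impose (3) only when $|g|<k$.

**Problem 1 (RC-POMDP Planning).** Call $\pi$ *optimal from* $h$ if $\pi\in\Phi(h)$ and no policy in $\Phi(h)$ has a larger reward value at $h$. Find an *optimal* policy, meaning one that is optimal from $h_0$.

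The competing policies may be both stochastic and history-dependent.

## 4 Theoretical Analysis of RC-POMDPs

Define

$$V^*(h)=\sup_{\pi\in\Phi(h)}V_R^\pi(h),\qquad \sup\emptyset=-\infty .$$

Then $V^*\le M$, and $V^*(h)$ is finite exactly when $h$ is feasible. Let

$$Q^*(h,a)=\begin{cases}R(h,a)+\gamma\,\mathbb E_o[V^*(hao)]&\text{if all children of }(h,a)\text{ are feasible},\\ -\infty&\text{otherwise.}\end{cases}$$

Fix an ordering of $A$. The *greedy policy* $\sigma$ plays the first action $\sigma(h)$ that maximizes $Q^*(h,\cdot)$.

**Optimality of Deterministic Policies.** The greedy policy solves the planning problem from all feasible histories at once.

**Theorem 1.** *The deterministic policy $\sigma$ is optimal from every feasible history. In particular, every RC-POMDP with $k=\infty$ that has an admissible policy has a deterministic optimal policy.*

The complete proof is in Appendix A and uses only the definitions above. The idea is that an admissible policy remains admissible after its first step, so $V^*(h)\le Q^*(h,\sigma(h))$. Hence $\sigma$ never leaves the feasible histories, where $W\le\hat c$, and this gives admissibility. Iterating the same inequality gives optimality.

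**Remark 1.** The theorem fails for every finite $k\ge1$. In Example 1, insert $k-1$ uninformative idle steps before the decision, and multiply rewards and costs by $2^{k-1}$. The constraint is then never checked after the decision. Flying with probability $1/2$ is allowed and earns $1/2$, while every allowed deterministic policy earns $0$.

**Satisfaction of Bellman's Principle of Optimality.** For the rest of this section, assume that an admissible policy exists. Assume also that $\gamma>0$, which is needed to define the rescaled budget of Ho et al.,

$$d(h)=\gamma^{-|h|}\big(\hat c-W(h)\big).$$

Constraint (3) becomes $V_C^\pi(g)\le d(g)$, and (2) gives

$$d(h)=C(h,a)+\gamma\,d(hao).\tag{4}$$

**Proposition 1.** *At every history, $V^*(h)=\max_aQ^*(h,a)$. Moreover, $V^*(h)$ and $\sigma(h)$ depend on $h$ only through the augmented state $(b_h,d(h))$.*

The Bellman operator of Ho et al. acts on pairs $V=(V_R,V_C)$. Here $V_R$ is a bounded real function, and $V_C$ takes values in $\mathbb R^n\cup\{\boldsymbol\infty\}$, where $\boldsymbol\infty=(\infty,\dots,\infty)$. We allow arbitrary functions of the history, which include functions of the augmented state. Put

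$$Q_R(h,a)=R(h,a)+\gamma\,\mathbb E_o[V_R(hao)],\qquad Q_C(h,a)=C(h,a)+\gamma\,\mathbb E_o[V_C(hao)].$$

Let $\mathbf a(h)$ be the set of maximizers of $Q_R(h,\cdot)$ among the actions with $Q_C(h,a)\le d(h)$. Then

$$\mathbb B[V](h)=\begin{cases}\big(Q_R(h,a),\,Q_C(h,a)\big)\text{ for a chosen }a\in\mathbf a(h)&\text{if }\mathbf a(h)\neq\emptyset,\\ \big(V_R(h),\,\boldsymbol\infty\big)&\text{otherwise.}\end{cases}$$

Following Ho et al., call $V$ *well behaved* if $V_C\le d$ at feasible histories and $V_C=\boldsymbol\infty$ at all others.

**Theorem 2.** *Let $\pi^*$ be optimal from every feasible history. Let $V$ be its value pair, with $V_C$ set to $\boldsymbol\infty$ at infeasible histories. Then $\mathbb B[V]_R=V_R$ everywhere, and $\mathbb B[V]_C\le d$ at feasible histories.*

*Any deterministic policy $\pi'$ that plays an action of $\mathbf a(h)$ at each feasible $h$ is also optimal from every feasible history. In particular, every history $h$ that $\pi'$ reaches from $h_0$ is feasible and satisfies $V_C^{\pi'}(h)\le d(h)$.*

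Let $\|\cdot\|$ denote the supremum norm over feasible histories.

**Theorem 3.** *The operator $\mathbb B$ maps well behaved pairs to well behaved pairs and leaves their reward values unchanged at infeasible histories. For well behaved $U,V$ and all $m\ge0$,*

$$\|\mathbb B[U]_R-\mathbb B[V]_R\|\le\gamma\|U_R-V_R\|,\qquad \|\mathbb B^m[U]_R-V^*\|\le\gamma^m\|U_R-V^*\|.$$

*Hence, on feasible histories, $V^*$ is the unique reward fixed point among well behaved pairs.*

These results are proved in Appendices B and C.

**Remark 2.** Theorem 2 makes explicit two conventions used in the proof of Ho et al. The policy $\pi^*$ is optimal at every feasible history, and infeasible histories have infinite cost value. The second convention cannot be dropped. In Example 1 with budget $1$, the storm history is still infeasible and the optimal reward is $0$. If that history kept its finite cost value $4$, flying would have $Q_C=1$ and pass the test, so one backup would raise the reward value to $1$.

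## 5 Conclusion and Future Work

Deterministic optimality in RC-POMDPs follows from one Bellman inequality, which certifies both the cost and the reward of the greedy policy. The argument identifies an optimal policy but does not compute it, since $V^*$ encodes which histories are feasible. A natural next step is to find classes of RC-POMDPs in which feasibility can be decided from a finite part of the history tree.

## Appendix A: Proof of Theorem 1

*Proof.* Let $h$ be feasible and let $\pi\in\Phi(h)$. If $\pi(a\mid h)>0$, then $\pi\in\Phi(hao)$ for every child $hao$, because whatever $\pi$ reaches from $hao$ it also reaches from $h$. So (1) gives

$$V_R^\pi(h)\le\sum_{a:\,\pi(a\mid h)>0}\pi(a\mid h)\,Q^*(h,a)\le Q^*(h,\sigma(h)).$$

Taking the supremum over $\pi$, we obtain

$$V^*(h)\le Q^*(h,\sigma(h))\qquad\text{for every feasible }h.\tag{5}$$

The left side is finite, so all children of $(h,\sigma(h))$ are feasible. By induction, every history that $\sigma$ reaches from $h$ is feasible.

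*Admissibility.* Costs are nonnegative, so (3) implies $W\le\hat c$ at every feasible history. Hence, by (2), every $g$ that $\sigma$ reaches from $h$ satisfies

$$W(g)+\gamma^{|g|}V_C^\sigma(g)=\lim_{m\to\infty}\mathbb E^\sigma_g\big[W(H_m)\big]\le\hat c .$$

Thus $\sigma\in\Phi(h)$.

*Optimality.* Applying (5) $m$ times along $\sigma$ and using $V^*\le M$ gives

$$V^*(h)\le\sum_{i<m}\gamma^i\,\mathbb E^\sigma_h\big[R(H_i,a_i)\big]+\gamma^mM .$$

Letting $m\to\infty$ yields $V^*(h)\le V_R^\sigma(h)$. ∎

## Appendix B: Proof of Proposition 1

*Proof.* The inequality $V^*(h)\le\max_aQ^*(h,a)$ is (5) when $h$ is feasible and is trivial otherwise.

For the converse, suppose $Q^*(h,a)>-\infty$. Let $\pi$ play $a$ at $h$ and follow $\sigma$ elsewhere. By Theorem 1, $\pi$ is optimal from every child $hao$. Thus $V_R^\pi(h)=Q^*(h,a)$, and (3) holds at every later history that $\pi$ reaches from $h$. It also holds at $h$, since (4) gives

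$$V_C^\pi(h)\le C(h,a)+\gamma\,\mathbb E_o[d(hao)]=d(h).$$

So $\pi\in\Phi(h)$ and $V^*(h)\ge Q^*(h,a)$.

Now let $h$ and $h'$ have the same augmented state. By Bayes' rule and (4), the map $hu\mapsto h'u$ is a bijection between their extensions that preserves beliefs and $d$. It therefore preserves observation probabilities, rewards and costs. Transporting a policy along this map preserves its values and its admissibility, so $V^*(h)=V^*(h')$. The same applies to corresponding children. Hence $Q^*(h,\cdot)=Q^*(h',\cdot)$ and $\sigma(h)=\sigma(h')$. ∎

## Appendix C: Proofs of Theorems 2 and 3

Call an action $a$ *safe* at $h$ if all children of $(h,a)$ are feasible. By Proposition 1, a history is feasible exactly when it has a safe action.

Let $V$ be well behaved. If $a$ is safe at $h$, then (4) gives

$$Q_C(h,a)\le C(h,a)+\gamma\,\mathbb E_o[d(hao)]=d(h).$$

If $a$ is not safe, then $Q_C(h,a)=\boldsymbol\infty$. So the cost test in $\mathbb B$ accepts exactly the safe actions. At an infeasible history, it follows that $\mathbb B[V](h)=(V_R(h),\boldsymbol\infty)$. At a feasible history, it follows that $\mathbb B[V]_C(h)\le d(h)$ and

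$$\mathbb B[V]_R(h)=\max_{a\text{ safe at }h}\Big(R(h,a)+\gamma\,\mathbb E_o[V_R(hao)]\Big).\tag{6}$$

In particular, $\mathbb B[V]$ is well behaved.

*Proof of Theorem 2.* The pair $V$ is well behaved, so the bound on $\mathbb B[V]_C$ holds and rewards are unchanged at infeasible histories. At feasible histories $V_R=V^*$. For feasible $h$, (6) and Proposition 1 therefore give

$$\mathbb B[V]_R(h)=\max_aQ^*(h,a)=V_R(h),$$

and $\mathbf a(h)$ is the set of maximizers of $Q^*(h,\cdot)$. Appendix A used only that $\sigma$ plays such a maximizer at each feasible history, so it applies to $\pi'$ as well. The last assertion then follows from Definition 2. ∎

*Proof of Theorem 3.* The first assertion was shown above. In (6), the set of actions does not depend on $V$, and only feasible children occur. The inequality $|\max f-\max g|\le\max|f-g|$ thus gives the contraction bound.

Now take $V$ to be the pair of Theorem 2 with $\pi^*=\sigma$, so that $\mathbb B[V]_R=V_R=V^*$ at feasible histories. Every well behaved $U$ then satisfies

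$$\|\mathbb B[U]_R-V^*\|\le\gamma\|U_R-V^*\|.$$

Iterating gives the convergence bound. If $\mathbb B[U]_R=U_R$, the same inequality forces $\|U_R-V^*\|=0$. ∎
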